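\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Dynamic Regret Bound on Every Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Lu and Yang (2020) proved that one online algorithm, which does not know the horizon, can have dynamic regret $O(\sqrt{|I|(\log s+P_I)})$ on every interval $I=[r,s]$, where $P_I$ is the path-length of the comparators. Their proof combines a geometric covering of the time axis with the regret theorems of AdaNormalHedge and Ader. We prove the same guarantee from first principles in about a page, using a simpler algorithm. It keeps $1+\lfloor\log_2 t\rfloor$ copies of gradient descent in round $t$, never restarts them, and lets a single parameter control both the step size and the weight update of each copy. The bound then follows by telescoping one potential over $I$. The logarithm remains additive, and the constants are smaller than the original ones.
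\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks a point $\w_t$ from a convex set $\Omega$ in each round $t=1,2,\ldots$, then sees a convex function $f_t$ and pays $f_t(\w_t)$. When the environment drifts, the best fixed point over all rounds is a weak benchmark. Dynamic regret strengthens it by letting the comparator move \citep{Zinkevich03}, and adaptive regret by requiring good performance on every interval \citep{Hazan07,Daniely15}. Both are captured by the quantity
\[
R_I=\sum_{t=r}^s f_t(\w_t)-\sum_{t=r}^s f_t(\bu_t),
\]
where $I=[r,s]$ is an interval of $|I|=s-r+1$ rounds and $\bu_r,\ldots,\bu_s\in\Omega$ are arbitrary comparators. Their movement is measured by the path-length
\[
P_I=\sum_{t=r}^{s-1}\|\bu_{t+1}-\bu_t\|_2 .
\]

The main theorem of \citet[Theorem 5]{ZLY20} shows that one learner can ensure
\begin{equation}\label{eqn:target}
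R_I=O\Big(\sqrt{|I|\,(\log s+P_I)}\Big)
\end{equation}
for all intervals and all comparators at once. The learner is not told the horizon, the logarithm depends only on the end of the interval, and it is added to $P_I$ rather than multiplied by it. The algorithm behind this result, AOA, has three layers. Online gradient descent (OGD) with many step sizes is aggregated by Hedge. A fresh copy of this ensemble is started on each interval of a geometric covering. The copies are then aggregated by AdaNormalHedge. The proof imports the regret theorems of these components, cuts $I$ into covering intervals, and sums over the pieces.

In this paper, we give a direct proof that \eqref{eqn:target} is attainable. It rests on two observations. First, OGD with a constant step size has a regret bound from any starting round, and so does a multiplicative weight that is never allowed to fall below $1$. Hence nothing has to be restarted, and $I$ does not have to be cut. Second, both bounds have the form $a/\eta+b\eta|I|$. After scaling the step size so that the two values of $b$ are comparable, one can use the same $\eta$ in both and lose only a constant factor. Hence a single grid of values of $\eta$ adapts to the position of $I$, to its length, and to $P_I$.

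The proof invokes no earlier regret bound. It uses convexity, the fact that projection onto $\Omega$ does not increase distances, and the inequality $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. The simplification comes from changing the algorithm: we establish the full guarantee of \citet{ZLY20}, under their assumptions and with smaller constants, but we do not reanalyze the iterates of AOA.

\section{Related Work}
We recall the earlier proofs and the sources of the ideas used here.

\subsection{Dynamic Regret}
\citet{Zinkevich03} bounds the dynamic regret of OGD with a constant step size in terms of the path-length. Inequalities \eqref{eqn:ogd} and \eqref{eqn:shift} below are his argument. The best step size depends on the unknown path-length, so the Ader algorithm of \citet{Ader18} runs Hedge over a geometric grid of step sizes. Over $T$ rounds it has regret $O(\sqrt{T(1+P_{[1,T]})})$, which the same paper shows to be optimal. \citet{Jacobsen23} use a multi-scale fixed-share meta-algorithm, based on that of \citet{Chen21}, to obtain dynamic regret bounds for unbounded losses.

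\subsection{Adaptive Regret}
Following \citet{Hazan07}, most adaptive algorithms keep starting new experts and retiring old ones. \citet{Daniely15} introduce the geometric covering and obtain static regret $O(\sqrt{|I|}\log s)$ on every interval, which \citet{Jun17} improve to $O(\sqrt{|I|\log s})$.

Our weights are assembled from known parts. The multiplicative factor is that of Prod \citep{CMS07}, in the version of \citet{Gaillard14} with one learning rate per expert. \citet{Daniely15} use this factor too, and they also control the total weight by counting the weight that has been added. Adding a constant in every round is an unnormalized form of Fixed Share \citep{Herbster98}. Its interval guarantees are studied by \citet{CGLS12} and by \citet{Adamskiy16}, who relate it to starting a new copy of each expert in every round. Finally, sharing one parameter $\eta$ between an expert and its weight is an idea from MetaGrad \citep{MetaGrad16}, where it serves to adapt to curvature.

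\subsection{Dynamic Regret on Every Interval}
The original proof of \eqref{eqn:target} depends on the covering lemma of \citet{Daniely15}, the analysis of AdaNormalHedge \citep{Luo15}, and the analysis of Ader. \citet{Cutkosky20}, \citet{Zhao25} and \citet{Xie26} obtain data-dependent bounds on $R_I$, again with learners scheduled on covering intervals.

Two works are closest to ours. \citet{DNP22} already avoid covering intervals by running OGD with constant step sizes, and they also handle switching costs. They merge the experts through a chain of Discounted-Normal-Predictors, whose weights are defined through the error function and need a separate analysis. Their method takes the horizon $T$ as input, and their bound $O(\sqrt{|I|(1+P_I)\log T})$ is weaker than \eqref{eqn:target}. \citet{Aggarwal26} uses multi-rate multiplicative weights, as we do, but indexes them by a dyadic window, a restart length and a learning rate, and sums the regret over a dyadic cover of $I$. That work assumes a known horizon. It treats heavy-tailed noise and, when the problem parameters are given, reduces the logarithm to $1+\log(T/|I|)$. We do not pursue these extensions.

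Another route is by reduction. \citet{WZZ26} show that optimal adaptive regret alone does not imply optimal dynamic regret, but that it does when achieved for surrogate losses on a larger domain. \citet{Switch26} reduce dynamic regret to switching regret. Both reductions take a non-stationary learner and its regret theorem as given, and their bounds are optimal up to logarithmic factors.

Our contribution is the observation that one pool of experts with coupled rates gives all of \eqref{eqn:target}, together with the short proof that results. To our knowledge, this argument has not appeared before.

\section{Our Method}
Let $\Omega\subseteq\R^d$ be nonempty, closed and convex, and let $\Pi_\Omega$ be the Euclidean projection onto it. The functions $f_t$ are convex, and $\nabla f_t$ may be read as a subgradient. We work under the assumptions of \citet{ZLY20}, with constants $G,D>0$, except that $\Omega$ need not contain the origin.

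\begin{ass}\label{ass:G}
$\|\nabla f_t(\w)\|_2\le G$ for every $t$ and every $\w\in\Omega$.
\end{ass}
\begin{ass}\label{ass:D}
$\|\w-\w'\|_2\le D$ for all $\w,\w'\in\Omega$.
\end{ass}
\begin{ass}\label{ass:range}
$f_t(\w)\in[0,1]$ for every $t$ and every $\w\in\Omega$.
\end{ass}

There is one expert for each $\eta\in\cH=\{\frac12,\frac14,\frac18,\ldots\}$. Expert $\eta$ is created in round $1/(2\eta)$ and stays active forever. The set of active experts in round $t$ is therefore
\[
\cH_t=\Big\{\eta\in\cH:\ \eta\ge\frac1{2t}\Big\},\qquad\text{and}\qquad |\cH_t|=1+\lfloor\log_2t\rfloor\le t .
\]
Each active expert holds a point $\w_{t,\eta}\in\Omega$ and a weight $q_{t,\eta}$. Algorithm~\ref{alg:CPG} plays a weighted average of the points (Step 3). It then rewards each expert by the amount by which it beat that average, adds one unit of weight, and moves the point by a gradient step (Step 4). The only parameter is $G$.

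\begin{algorithm}[t]
\caption{Coupled Prod and Gradient descent (CPG)}
\label{alg:CPG}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
\STATE If $t\in\{1,2,4,\ldots\}$, create expert $\eta=1/(2t)$ with $q_{t,\eta}=1$ and any $\w_{t,\eta}\in\Omega$
\STATE Play the following point, and then observe $f_t$:
\begin{equation}\label{eqn:play}
\w_t=\frac{\sum_{\eta\in\cH_t}\eta\,q_{t,\eta}\,\w_{t,\eta}}{\sum_{\eta\in\cH_t}\eta\,q_{t,\eta}}
\end{equation}
\STATE For each $\eta\in\cH_t$, let $\rho_{t,\eta}=f_t(\w_t)-f_t(\w_{t,\eta})$ and set
\begin{align}
q_{t+1,\eta}&=1+(1+\eta\rho_{t,\eta})\,q_{t,\eta},\label{eqn:update:q}\\
\w_{t+1,\eta}&=\Pi_\Omega\Big[\w_{t,\eta}-\frac{\eta}{G^2}\nabla f_t(\w_{t,\eta})\Big]\label{eqn:update:w}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:G}, \ref{ass:D} and \ref{ass:range} hold. For every interval $I=[r,s]$ and all $\bu_r,\ldots,\bu_s\in\Omega$, the regret of CPG obeys
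\[
R_I\le3\sqrt{A\,|I|},\qquad\text{where}\qquad A=2+2\ln s+\frac{G^2D^2}{2}+G^2DP_I .
\]
In particular,
\begin{equation}\label{eqn:ours}
R_I\le\Big(5\sqrt{1+\ln s}+3DG+3G\sqrt{DP_I}\Big)\sqrt{|I|}.
\end{equation}
\end{thm}

\noindent\textbf{Remark:} The explicit bound in Theorem 5 of \citet{ZLY20} is
\begin{equation}\label{eqn:theirs}
R_I\le\Big(14\sqrt{c'(s)}+3\big[1+2\ln(k_I+1)\big]+23DG+5G\sqrt{DP_I}\Big)\sqrt{|I|},
\end{equation}
where $k_I=\lfloor\frac12\log_2(1+\frac{4P_I}{7D})\rfloor+1$, and $c'(s)$ is specified through the upper estimate
\[
1+\ln s+\ln(1+\log_2s)+\ln\frac{5+3\ln(1+s)}{2}.
\]
This estimate exceeds $1+\ln s$, so \eqref{eqn:ours} implies \eqref{eqn:theirs} term by term. (Their path-length contains one more nonnegative summand than ours, which only enlarges \eqref{eqn:theirs}.) Constant comparators give regret $O(\sqrt{\tau\log T})$ on all intervals of length $\tau$ in $[1,T]$, and the choice $I=[1,T]$ gives dynamic regret $O(\sqrt{T(\log T+P_{[1,T]})})$. Thus Theorem~\ref{thm:main} also yields the rates of their Theorems 3 and 4. CPG runs $O(\log t)$ copies of OGD in round $t$, whereas AOA runs $O(\log^2t)$.

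\medskip
The usual linearization removes Assumption~\ref{ass:range} and the need for function values.

\begin{cor}\label{cor:linear}
Under Assumptions~\ref{ass:G} and \ref{ass:D}, a learner that knows $G$ and $D$ and observes only $\nabla f_t(\w_t)$ in round $t$ can ensure, for all intervals $I=[r,s]$ and all comparators,
\[
R_I\le3DG\sqrt{\Big(\frac52+2\ln s+\frac{P_I}{D}\Big)|I|}.
\]
\end{cor}

\section{Analysis}
This section contains the complete proofs.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The weights lie between $1$ and $t^2$.}
Assumption~\ref{ass:range} gives $|\eta\rho_{t,\eta}|\le\eta\le1/2$, so by \eqref{eqn:update:q} and induction every weight is at least $1$. Hence \eqref{eqn:play} is a convex combination, $\w_t\in\Omega$, and Jensen's inequality gives $\sum_{\eta\in\cH_t}\eta\,q_{t,\eta}\,\rho_{t,\eta}\le0$. Let $Q_t=\sum_{\eta\in\cH_t}q_{t,\eta}$. Every expert in $\cH_{t+1}$, old or new, receives one unit of weight, so
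\[
Q_{t+1}=|\cH_{t+1}|+Q_t+\sum_{\eta\in\cH_t}\eta\,q_{t,\eta}\,\rho_{t,\eta}\le Q_t+t+1 .
\]
Since $Q_1=1$, we obtain $Q_t\le t^2$, and therefore
\begin{equation}\label{eqn:range}
0\le\ln q_{t,\eta}\le2\ln t\qquad\text{for all $t\ge1$ and $\eta\in\cH_t$.}
\end{equation}

\paragraph{One potential controls the regret.}
Fix $\eta\in\cH$ and put $\bu_{s+1}=\bu_s$. Consider a round $t\in I$ in which expert $\eta$ is active. For $x\ge-1/2$ we have $\ln(1+x)\ge x-x^2$, because the difference vanishes at $0$ and has derivative $x(1+2x)/(1+x)$. Dropping the added unit in \eqref{eqn:update:q} thus gives
\begin{equation}\label{eqn:prod}
\eta\big(f_t(\w_t)-f_t(\w_{t,\eta})\big)\le\ln q_{t+1,\eta}-\ln q_{t,\eta}+\eta^2 .
\end{equation}
Write $\g=\nabla f_t(\w_{t,\eta})$. The projection in \eqref{eqn:update:w} does not increase the distance to $\bu_t$, and $\|\g\|_2\le G$, so
\[
\|\w_{t+1,\eta}-\bu_t\|_2^2\le\|\w_{t,\eta}-\bu_t\|_2^2-\frac{2\eta}{G^2}\langle\g,\w_{t,\eta}-\bu_t\rangle+\frac{\eta^2}{G^2}.
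\]
By convexity the inner product is at least $f_t(\w_{t,\eta})-f_t(\bu_t)$, and hence
\begin{equation}\label{eqn:ogd}
\eta\big(f_t(\w_{t,\eta})-f_t(\bu_t)\big)\le\frac{G^2}{2}\Big(\|\w_{t,\eta}-\bu_t\|_2^2-\|\w_{t+1,\eta}-\bu_t\|_2^2\Big)+\frac{\eta^2}{2}.
\end{equation}
Since $x^2-y^2\le2D|x-y|$ for $x,y\in[0,D]$, the triangle inequality gives
\begin{equation}\label{eqn:shift}
-\|\w_{t+1,\eta}-\bu_t\|_2^2\le-\|\w_{t+1,\eta}-\bu_{t+1}\|_2^2+2D\|\bu_{t+1}-\bu_t\|_2 .
\end{equation}
We insert \eqref{eqn:shift} into \eqref{eqn:ogd} and add \eqref{eqn:prod}. In terms of the potential
\[
\Psi_t=\ln q_{t,\eta}-\frac{G^2}{2}\|\w_{t,\eta}-\bu_t\|_2^2,
\]
the result is
\begin{equation}\label{eqn:step}
\eta\big(f_t(\w_t)-f_t(\bu_t)\big)\le\Psi_{t+1}-\Psi_t+G^2D\|\bu_{t+1}-\bu_t\|_2+\frac32\eta^2 .
\end{equation}

Now sum \eqref{eqn:step} over the rounds of $I$ in which expert $\eta$ is active. They form a final segment of $I$, possibly empty. By \eqref{eqn:range} and Assumption~\ref{ass:D} we have $-G^2D^2/2\le\Psi_t\le2\ln t$, so the potential differences add up to at most $2\ln(s+1)+G^2D^2/2$. The other rounds of $I$ come before round $1/(2\eta)$. Each contributes at most $\eta$ to $\eta R_I$, so together they contribute at most $1/2$. As $\frac12+2\ln(s+1)\le2+2\ln s$, we conclude that
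\begin{equation}\label{eqn:all:eta}
R_I\le\frac{A}{\eta}+\frac32\eta|I|\qquad\text{for every }\eta\in\cH .
\end{equation}

\paragraph{Choosing $\eta$.}
If $A\ge|I|$, then $R_I\le|I|\le\sqrt{A|I|}$ by Assumption~\ref{ass:range}. Otherwise $\sqrt{A/|I|}<1$, and $\cH$ contains a value $\eta=x\sqrt{A/|I|}$ with $x\in[\frac12,1]$. For this value, \eqref{eqn:all:eta} reads
\[
R_I\le\Big(\frac1x+\frac{3x}{2}\Big)\sqrt{A|I|}\le3\sqrt{A|I|},
\]
since the factor in parentheses is convex in $x$ and equals $11/4$ and $5/2$ at the two endpoints. Finally, \eqref{eqn:ours} follows from the subadditivity of the square root and $3\sqrt2\le5$. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}
Let $\g_t=\nabla f_t(\w_t)$, and run CPG, with $1/D$ in place of $G$, on the functions
\[
h_t(\w)=\frac{1}{DG}\Big(\langle\g_t,\w\rangle-\min_{\bv\in\Omega}\langle\g_t,\bv\rangle\Big).
\]
They map $\Omega$ into $[0,1]$, and their gradients have norm at most $1/D$. The minimum need not be computed, because it cancels in $\rho_{t,\eta}$. By convexity, $f_t(\w_t)-f_t(\bu_t)\le DG\,(h_t(\w_t)-h_t(\bu_t))$. Theorem~\ref{thm:main} holds for every sequence of losses, so it applies to the $h_t$, with $A=\frac52+2\ln s+P_I/D$. \qed

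\section{Conclusion and Future Work}
The bound $O(\sqrt{|I|(\log s+P_I)})$ on every interval can be proved without covering intervals, restarts or nested aggregation. Once each step size is tied to the learning rate of its weight, the bound is the sum over $I$ of the one-round inequality \eqref{eqn:step}. This also explains why the logarithm is additive: it comes from the range of the potential and is paid once, however far the comparators move.

CPG needs to know $G$, and its guarantee is a worst-case one. It would be interesting to know whether an equally short argument can dispense with $G$, or can recover the data-dependent bounds of \citet{Cutkosky20} and \citet{Xie26}.

\end{document}
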